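# MINIMAX PAIRS OF MATRIX-ALGEBRA PRECONDITIONERS FOR GENERALIZED HERMITIAN AND SKEW-HERMITIAN SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized preconditioned Hermitian and skew-Hermitian splitting (GPHSS) iteration uses a different preconditioner in each half-step. We study how to choose the two from any matrix algebra that contains the identity and is closed under conjugate transposition, such as the diagonal, block diagonal or circulant matrices. Minimizing the weighted-norm convergence bound jointly over both preconditioners is shown to reduce to a bisection over linear matrix inequalities. The optimal bound is exact in the worst case over the lifts of the problem, which are larger systems whose two parts obey the same estimates. On this class it equals the minimax spectral radius. No method that alternates between the two parts, with preconditioners from the algebra, has a better rate, even with variable preconditioners or Krylov acceleration. If the skew-Hermitian part is allowed both signs, Hermitian preconditioners, possibly indefinite, suffice. When the data are two-sided matrix bounds, an optimal pair is given explicitly up to one scalar minimization. In contrast, minimizing the spectral radius for a single matrix is NP-hard, already for piecewise constant diagonal preconditioners.

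*Mathematics subject classification:* 65F08, 65F10, 90C22, 68Q17.

*Key words:* Hermitian and skew-Hermitian splitting, Optimal preconditioner, Linear matrix inequality, Lower bound.

## 1. Introduction

Let
$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n}, \tag{1.1}$$
where $H=\frac12(A+A^*)$ is positive definite and $S=\frac12(A-A^*)$. The HSS iteration of Bai, Golub and Ng [3] solves (1.1) by alternating between shifted systems with $H$ and with $S$. Its standard convergence bound is smallest when the shift is the geometric mean of the extreme eigenvalues of $H$. Later variants introduced one preconditioner [4], two different shifts [14], or two multiples of one preconditioner [20]. Yin and Dou [21] allowed two unrelated preconditioners. With the scalar parameters absorbed into the matrices, their scheme is the following.

**Method 1.1. The GPHSS iteration.** *Starting from $x^{(0)}$, solve successively*
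$$\begin{cases}(P_1+H)x^{(k+\frac12)}=(P_1-S)x^{(k)}+b,\\ (P_2+S)x^{(k+1)}=(P_2-H)x^{(k+\frac12)}+b.\end{cases} \tag{1.2}$$

The convergence bound in [21] penalizes any difference between the two preconditioners, while the experiments there favour different ones. Yin and Dou observe that minimizing their bound does not minimize the spectral radius, and they leave the choice of preconditioners and parameters open. Three questions arise. Can the best pair of a given structure be computed? Does a norm bound describe the best rate? Could a more elaborate iteration make better use of the same kind of solves?

The closest results concern one matrix or a few scalars. Giselsson and Boyd [11] select a single metric for Douglas–Rachford splitting by minimizing a condition number, a problem that can be solved by semidefinite programming; see also [16]. Ryu et al. [17] compute tight contraction factors and tune scalar parameters. Briceño-Arias, Roldán and Taylor [7, 8] give optimal scalar parameters for modified Peaceman–Rachford schemes, including schemes with two step sizes. The general synthesis framework of Miller et al. [15] relies on local search or on alternation between semidefinite programs. To our knowledge, no earlier result optimizes two structured matrices globally, or bounds from below the rate of all alternating methods that use such matrices.

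We answer the three questions, in the worst-case sense, when the preconditioners range over a unital algebra $\mathcal P$ closed under conjugate transposition. No commutativity is assumed, and the preconditioners are not required to be positive definite. Let $\delta_*$ be the infimum of the weighted-norm bound for (1.2) over all preconditioners and weights in $\mathcal P$.

1. For $0<r<1$, the condition $\delta_*<r$ is equivalent to a system of linear matrix inequalities. A pair with contraction factor below $r$ is recovered from one Hermitian eigenvalue problem (Theorem 2.1). If both $S$ and $-S$ are among the data, the pair can be taken Hermitian (Theorem 2.2).
2. Over the lifts of the problem, defined in Section 3, every alternating method with preconditioners in $\mathcal P$ has worst-case relative error at least $\delta_*^k$ after $k$ steps. On the same class, $\delta_*$ is the minimax spectral radius of (1.2) (Theorems 3.1 and 3.2).
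3. If $H$ and $S$ are known through two-sided bounds by matrices of $\mathcal P$, an optimal pair is explicit up to one scalar minimization (Theorem 4.1).
4. Minimizing the spectral radius for one given matrix is NP-hard (Theorem 5.1).

Thus two fixed preconditioners come arbitrarily close to the best worst-case rate available from the whole algebra. Two positive multiples of one positive definite preconditioner can be slower by an unbounded factor (Example 4.1).

Several tools are borrowed. Quadratic separation of graphs and its dualization come from robust control [13, 18]. So does the principle that scaled norm bounds become exact when multiplicities are increased [5]. Staggered block diagonal matrices are a standard device for lower bounds [1, 19].

Section 2 derives the optimal pair, and Section 3 proves the lower bounds. Explicit solutions are given in Section 4 and the hardness result in Section 5. Section 6 concludes.

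## 2. Convergence Analysis and the Choice of Preconditioners

Throughout, $\mathcal P\subseteq\mathbb C^{n\times n}$ is an algebra that contains $I$ and is closed under conjugate transposition. In a suitable orthonormal basis [9, Chapter III],
$$\mathcal P=\bigoplus_j\ \mathbb C^{n_j\times n_j}\otimes I_{m_j}. \tag{2.1}$$
The set $\mathcal P^{p\times p}$ of $p\times p$ block matrices with blocks in $\mathcal P$ is an algebra of the same kind, with components of order $pn_j$. It contains all functions of its Hermitian elements $C$, including the positive and negative parts $C_\pm=(|C|\pm C)/2$. Matrix inequalities refer to the semidefinite order, and $\|\cdot\|$ is the 2-norm.

Let $\mathcal H$ be a nonempty compact set of Hermitian positive definite matrices, and $\mathcal S$ a nonempty compact set of skew-Hermitian matrices. A single system corresponds to $\mathcal H=\{H\}$ and $\mathcal S=\{S\}$. A pair $P_1,P_2\in\mathcal P$ is *admissible* if $P_1+H$ and $P_2+S$ are nonsingular for all $H\in\mathcal H$ and $S\in\mathcal S$. The iteration matrix of (1.2) is
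$$M=(P_2+S)^{-1}(P_2-H)(P_1+H)^{-1}(P_1-S).$$
For nonsingular weights $R_1,R_2\in\mathcal P$, put
$$\delta_1=\max_{H\in\mathcal H}\|R_2(P_2-H)(P_1+H)^{-1}R_1^{-1}\|, \tag{2.2a}$$
$$\delta_2=\max_{S\in\mathcal S}\|R_1(P_1-S)(P_2+S)^{-1}R_2^{-1}\|. \tag{2.2b}$$
Then, for every vector $e$,
$$\|R_2(P_2+S)Me\|\le\delta_1\delta_2\,\|R_2(P_2+S)e\|, \tag{2.3}$$
so $\rho(M)\le\delta_1\delta_2$. The bounds of [3, 14, 21] follow from (2.3) with particular weights. Define
$$\delta_*=\inf\delta_1\delta_2,$$
where the infimum is over all admissible pairs and all weights. The choice $P_i=R_i=I$ shows that $\delta_*<1$.

To compute $\delta_*$ we work with the graphs of $H$ and $-S$. Write $\Gamma_B=\begin{pmatrix}I\\ B\end{pmatrix}$. Let $\mathcal C$ be the convex cone of Hermitian $J\in\mathcal P^{2\times2}$ such that
$$\Gamma_H^*J\Gamma_H>0>\Gamma_{-S}^*J\Gamma_{-S}\qquad(H\in\mathcal H,\ S\in\mathcal S).$$

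**Lemma 2.1.** *Every $J\in\mathcal C$ is nonsingular, and its $j$th component has $n_j$ positive and $n_j$ negative eigenvalues.*

*Proof.* The matrix $J$ is positive definite on one $n$-dimensional subspace of $\mathbb C^{2n}$ and negative definite on another, so it is nonsingular. Let $\Sigma=\begin{pmatrix}0&I\\ I&0\end{pmatrix}$. Since $\Gamma_H^*\Sigma\Gamma_H=2H$ and $\Gamma_{-S}^*\Sigma\Gamma_{-S}=0$, we have $(1-t)J+t\Sigma\in\mathcal C$ for $0\le t<1$. The whole segment from $J$ to $\Sigma$ therefore consists of nonsingular matrices. Hence each component of $J$ has the inertia of the corresponding component of $\Sigma$. □

**Theorem 2.1.** *Let $0<r<1$. Then $\delta_*<r$ if and only if there are positive semidefinite $U,V\in\mathcal P^{2\times2}$ with*
$$\Gamma_H^*(rU-V)\Gamma_H>0,\qquad \Gamma_{-S}^*(rV-U)\Gamma_{-S}>0\qquad(H\in\mathcal H,\ S\in\mathcal S). \tag{2.4}$$

*Proof.* Consider first matrices of the special form
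$$U=[P_1,\ I]^*R_1^*R_1[P_1,\ I],\qquad V=[P_2,\ -I]^*R_2^*R_2[P_2,\ -I], \tag{2.5}$$
with $R_1,R_2$ nonsingular. For these, (2.4) says that for all $x\ne0$,
$$\|R_2(P_2-H)x\|^2<r\|R_1(P_1+H)x\|^2,$$
$$\|R_1(P_1-S)x\|^2<r\|R_2(P_2+S)x\|^2 .$$
By compactness, this holds exactly when the pair is admissible and $\delta_1,\delta_2<\sqrt r$. If $\delta_1\delta_2<r$, multiplying $R_1$ by a positive scalar makes both factors smaller than $\sqrt r$. This proves necessity.

Conversely, let $U,V\ge0$ satisfy (2.4). Since $rU-V\le U-V\le U-rV$, we have $U-V\in\mathcal C$. In particular $U$ and $V$ have no common null vector, and $W=U+V>0$. Set
$$C=W^{-1/2}(U-V)W^{-1/2},$$
$$U'=W^{1/2}C_+W^{1/2},\qquad V'=W^{1/2}C_-W^{1/2}. \tag{2.6}$$
Because $-I\le C\le I$,
$$D:=U-U'=V-V'=\tfrac12W^{1/2}(I-|C|)W^{1/2}\ge0 .$$
Therefore
$$rU'-V'=rU-V+(1-r)D,\qquad rV'-U'=rV-U+(1-r)D,$$
and $U',V'$ also satisfy (2.4).

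By Lemma 2.1 and Sylvester's law of inertia, the $j$th components of $U'$ and $V'$ both have rank $n_j$. Factoring each component gives
$$U'=[F_1,\ R_1]^*[F_1,\ R_1],\qquad V'=[F_2,\ -R_2]^*[F_2,\ -R_2] \tag{2.7}$$
with $F_i,R_i\in\mathcal P$. By compactness, (2.4) survives small perturbations. Replacing $R_i$ by $R_i+\varepsilon I$ if necessary, we may assume that $R_i$ is nonsingular. With $P_i=R_i^{-1}F_i$, the matrices (2.7) have the form (2.5), and so $\delta_*<r$. □

For fixed $r$, condition (2.4) is linear in $8\dim\mathcal P$ real unknowns. For finite $\mathcal H$ and $\mathcal S$ it is a semidefinite feasibility problem, and minimizing $r$ is a generalized eigenvalue problem in the sense of [6]. The kernels of $U'$ and $V'$ are the graphs of $-P_1$ and $P_2$, which leads to the following procedure.

**Algorithm 2.1. Computation of the preconditioners.**

1. By bisection, find $r$ within the desired tolerance of $\delta_*$, together with a solution $U,V$ of (2.4).
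2. Solve $(U-V)z=\lambda(U+V)z$. Collect the eigenvectors with $\lambda>0$ in $\begin{pmatrix}X_+\\ Y_+\end{pmatrix}$ and those with $\lambda<0$ in $\begin{pmatrix}X_-\\ Y_-\end{pmatrix}$.
3. Return $P_1=-Y_-X_-^{-1}$ and $P_2=Y_+X_+^{-1}$. If $X_+$ or $X_-$ is singular, perturb (2.7) as in the proof.

One preconditioner may also be prescribed. Fix $P_1\in\mathcal P$ and restrict $U$ to the form $[P_1,I]^*W_1[P_1,I]$ with $0\le W_1\in\mathcal P$. Then $U'\le U$ and both have rank $n$, so they have the same kernel and the construction returns the same $P_1$. Thus the best partner of $P_1=\alpha I$, the choice used in the experiments of [21], is found in the same way.

Algorithm 2.1 need not return Hermitian matrices. The next theorem shows that Hermitian ones suffice when $A$ and $A^*$ are treated together.

**Theorem 2.2.** *If $\mathcal S=-\mathcal S$, then $\delta_*$ is unchanged when $P_1$ and $P_2$ are required to be Hermitian.*

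*Proof.* Fix $r\in(\delta_*,1)$ and substitute $J=rU-V$, $K=U-rV$. Then
$$K-J=(1-r)(U+V),\qquad K-rJ=(1-r^2)U,\qquad rK-J=(1-r^2)V.$$
Hence the positive semidefinite solutions of (2.4) correspond to the points of the nonempty convex cone
$$\mathcal F=\{(J,K)\in\mathcal C\times\mathcal C:\ K\ge rJ,\ K\ge r^{-1}J\}. \tag{2.8}$$

*Step 1: a symmetry of $\mathcal F$.* Let $\Omega=\begin{pmatrix}0&I\\ -I&0\end{pmatrix}$ and $J^\circ=-\Omega^*J^{-1}\Omega$. Suppose that $J\in\mathcal C$ is definite on an $n$-dimensional subspace $\mathcal E$. It is then definite of the opposite sign on the $J$-orthogonal complement $J^{-1}\mathcal E^\perp$. Thus $J^{-1}$ has that opposite sign on $\mathcal E^\perp$. The range of $\Omega\Gamma_B$ is the orthogonal complement of the range of $\Gamma_{B^*}$. Since $\mathcal S=-\mathcal S$, it follows that $J^\circ\in\mathcal C$.

If $J\le K$ in $\mathcal C$, the segment $J_t=J+t(K-J)$ lies in $\mathcal C$, and
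$$\frac{d}{dt}J_t^\circ=\Omega^*J_t^{-1}(K-J)J_t^{-1}\Omega\ge0 .$$
So $J^\circ\le K^\circ$. Also $(cJ)^\circ=c^{-1}J^\circ$ for $c>0$. The map $(J,K)\mapsto(J^\circ,K^\circ)$ therefore interchanges the two inequalities in (2.8) and preserves $\mathcal F$.

*Step 2: a fixed point.* For $J\in\mathcal C$ and $X=\Omega J$ we have $\Omega J^\circ=X^{-1}$. The matrix $X+t^2X^{-1}=\Omega(J+t^2J^\circ)$ is nonsingular for every $t\ge0$, so $X$ has no eigenvalue on the imaginary axis. Define
$$J^\natural=\frac2\pi\int_0^\infty(J+t^2J^\circ)^\circ\,dt .$$
By the integral formula for the matrix sign function [12, Chapter 5],
$$\Omega J^\natural=\frac2\pi X\int_0^\infty(X^2+t^2I)^{-1}dt=\operatorname{sign}(X).$$
Thus $(\Omega J^\natural)^2=I$. If $(J,K)\in\mathcal F$, then by Step 1 the pair of integrands lies in $\mathcal F$ for each $t$, and so $(J^\natural,K^\natural)\in\mathcal F$. We may therefore assume that
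$$J\Omega J=K\Omega K=-\Omega. \tag{2.9}$$

*Step 3: the preconditioners.* Take the corresponding $U,V$ and form (2.6). If $(U-V)z=\lambda(U+V)z$ with $z\neq0$, then
$$Kz=\nu Jz,\qquad \nu=\frac{(1+r)\lambda+(1-r)}{(1+r)\lambda-(1-r)} .$$
The denominator is nonzero because $J$ is nonsingular. We have $|\nu|>1$ for $\lambda>0$ and $|\nu|<1$ for $\lambda<0$. For two eigenvectors, (2.9) gives $z^*\Omega z'=\nu\nu'\,z^*\Omega z'$. Hence $z^*\Omega z'=0$ if their eigenvalues have the same sign. The form $\Omega$ thus vanishes on $\ker U'$ and on $\ker V'$.

If one of these kernels contains $(ty,y)$ and $(t'y',y')$ with distinct real $t,t'$, then $y^*y'=0$. So, for all but finitely many real $t$, neither kernel contains a nonzero vector $(ty,y)$. Choose such a $t$ close to zero, and replace $U',V'$ by $E^*U'E$ and $E^*V'E$, where $E=\begin{pmatrix}I&tI\\ 0&I\end{pmatrix}$. Then (2.4) still holds, and the matrices $R_i$ in (2.7) are nonsingular.

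Since $E^*\Omega E=\Omega$, the form $\Omega$ still vanishes on the two kernels, which are now the graphs of $-P_1$ and $P_2$. As $\Gamma_P^*\Omega\Gamma_P=P-P^*$, both matrices are Hermitian. Their bound is below $r$, and $r$ was arbitrary. □

## 3. Optimality among Alternating Methods

We now show that $\delta_*$ limits every method of the same type. Let $P\in\mathcal P$ act on $\mathbb C^{Nn}$ as $I_N\otimes P$, still written $P$. A *lift of multiplicity $N$* is a matrix $\mathbf A=\mathbf H+\mathbf S$ with
$$\mathbf H=Q_1\operatorname{diag}(H_1,\dots,H_N)Q_1^*,\qquad \mathbf S=Q_2\operatorname{diag}(S_1,\dots,S_N)Q_2^*, \tag{3.1}$$
where $H_i\in\mathcal H$, $S_i\in\mathcal S$, and $Q_1,Q_2$ are unitary matrices that commute with $\mathcal P$. Direct sums of lifts are lifts.

For a single grid problem and diagonal $\mathcal P$, a lift places $N$ unknowns at each grid point and rotates them there, separately for the two parts. The grid and the stencil are unchanged. Lifts inherit the bounds (2.2), the spectral bounds of the two parts, and all semidefinite bounds on $H$ and $iS$ by elements of $\mathcal P$. A convergence theorem that uses only such information therefore applies to all lifts.

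Given a lift and a right-hand side $b$, define subspaces as follows:

- $\mathcal V_0=\operatorname{span}\{b\}$;
- $\mathcal V_{k+1/2}$ is the smallest subspace that contains $\mathcal V_k$ and is invariant under $\mathbf H$ and $\mathcal P$;
- $\mathcal V_{k+1}$ is the smallest subspace that contains $\mathcal V_{k+1/2}$ and is invariant under $\mathbf S$ and $\mathcal P$.

An *alternating method* is any rule that selects $x^{(k)}\in\mathcal V_k$. In each half-step it may perform any number of products and solves with the current part, using any preconditioners from $\mathcal P$ and all earlier vectors. With a zero initial guess, this covers nonstationary, relaxed and inexact GPHSS iterations, and GMRES preconditioned by GPHSS. The best worst-case relative error after $k$ steps is
$$e_k=\sup_{\mathbf A,\ b\ne0}\frac{\operatorname{dist}(\mathbf A^{-1}b,\mathcal V_k)}{\|\mathbf A^{-1}b\|},$$
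where $\mathbf A$ ranges over the lifts of all multiplicities.

We need Gram matrices with entries in $\mathcal P$. For $z=(z_1,\dots,z_p)$ with $z_i\in\mathbb C^{Nn}$, let $\operatorname{Gr}(z)$ be the unique element of $\mathcal P^{p\times p}$ such that
$$\operatorname{tr}\big(W\operatorname{Gr}(z)\big)=\sum_{i,j}z_i^*W_{ij}z_j\qquad(W\in\mathcal P^{p\times p}).$$
Gram matrices add under direct sums, and they are unchanged by unitary matrices that commute with $\mathcal P$. Let $\mathcal K_H$ and $\mathcal K_S$ be the convex cones generated by the matrices $\operatorname{Gr}(x,Hx)$ and $\operatorname{Gr}(x,-Sx)$, respectively, with $x\in\mathbb C^n$, $H\in\mathcal H$ and $S\in\mathcal S$. Put $N_0=4n^2$.

**Lemma 3.1.**

*(a) Gram matrices are positive semidefinite. For $N\ge pn$, every positive semidefinite $X\in\mathcal P^{p\times p}$ is the Gram matrix of a tuple in $\mathbb C^{Nn}$.*

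*(b) Two tuples in $\mathbb C^{Nn}$ with the same Gram matrix are related by a unitary matrix that commutes with $\mathcal P$.*

*(c) The cone $\mathcal K_H$ is closed and contains $\operatorname{Gr}(x,\mathbf Hx)$ for every $\mathbf H$ of the form (3.1). Conversely, if $N\ge N_0$, $x,y\in\mathbb C^{Nn}$ and $\operatorname{Gr}(x,y)\in\mathcal K_H$, then $y=\mathbf Hx$ for some such $\mathbf H$. The same statements hold for $\mathcal K_S$ and $-\mathbf S$.*

*Proof.* In the basis (2.1), arrange the $j$th component of $z$ as a matrix $Z_j$ of size $pn_j\times Nm_j$, on which the $j$th component of $\mathcal P^{p\times p}$ acts from the left. The $j$th component of $\operatorname{Gr}(z)$ is then $Z_jZ_j^*/m_j$. This proves (a).

If $Z_jZ_j^*=Z_j'Z_j'^*$, then $Z_j'=Z_jO_j$ with $O_j$ unitary. These right multiplications define a unitary matrix that commutes with $\mathcal P$, which proves (b).

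The generators of $\mathcal K_H$ with $\|x\|=1$ form a compact set on which the trace is at least one. Hence $\mathcal K_H$ is closed. It contains $\operatorname{Gr}(x,\mathbf Hx)$ by unitary invariance and additivity. It lies in a real space of dimension at most $N_0$, so by Carathéodory's theorem each of its elements is a sum of $N$ generators, some possibly zero. Such a sum equals $\operatorname{Gr}(x',\operatorname{diag}(H_1,\dots,H_N)x')$ for some $x'$, and (b) gives the converse. The proof for $\mathcal K_S$ is identical. □

**Lemma 3.2.** *Suppose that $r=\delta_*>0$. There are nonzero $G\in\mathcal K_H$ and $F\in\mathcal K_S$ with $rG\le F$ and $rF\le G$.*

*Proof.* The set
$$\mathcal D=\{(F-rG,\ G-rF):\ G\in\mathcal K_H,\ F\in\mathcal K_S,\ \operatorname{tr}(G+F)=1\}$$
is compact and convex. Suppose that it contains no pair of positive semidefinite matrices. The positive semidefinite cone of $\mathcal P^{2\times2}$ is self-dual. Strict separation therefore gives $U,V\ge0$ in $\mathcal P^{2\times2}$ with
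$$\operatorname{tr}U(F-rG)+\operatorname{tr}V(G-rF)<0$$
on $\mathcal D$. Equivalently,
$$\operatorname{tr}(rU-V)G+\operatorname{tr}(rV-U)F>0 .$$
Taking first $F=0$ and then $G=0$ yields (2.4). Theorem 2.1 then gives $\delta_*<r$, a contradiction. So the two inequalities hold for some $(G,F)\ne(0,0)$. Since $r>0$, both matrices are nonzero. □

**Theorem 3.1.** *For every $r\in(\delta_*,1)$ there is a constant $C_r$ such that*
$$\delta_*^k\le e_k\le C_r\,r^k\qquad(k\ge1).$$
*The upper bound is achieved on all lifts by one stationary GPHSS iteration. In particular, $e_k^{1/k}\to\delta_*$.*

*Proof.* Choose a pair and weights with $\delta_1\delta_2<r$. Inequality (2.3) holds on every lift, and $R_2(P_2+\mathbf S)$ and its inverse are uniformly bounded. This proves the upper bound.

For the lower bound we may assume $\delta_*>0$, and we now write $r=\delta_*$. With $G,F$ from Lemma 3.2, the matrices
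$$X=\frac{G-rF}{1-r^2},\qquad Y=\frac{F-rG}{1-r^2}$$
are positive semidefinite and satisfy
$$X+rY=G,\qquad Y+rX=F. \tag{3.2}$$

Let $m>k$, and take the orthogonal sum of $2m+1$ copies $\mathcal E_0,\dots,\mathcal E_{2m}$ of $\mathbb C^{N_0n}$. By Lemma 3.1(a), choose $u_l,v_l\in\mathcal E_l$ with
$$\operatorname{Gr}(u_l,v_l)=\begin{cases}r^lX,& l\text{ even},\\ r^lY,& l\text{ odd}.\end{cases}$$
By (3.2), the sum of the pairs at levels $2j$ and $2j+1$ has Gram matrix $r^{2j}G$. The sum at levels $2j+1$ and $2j+2$ has Gram matrix $r^{2j+1}F$. For $0\le j<m$, Lemma 3.1(c) therefore gives blocks of the form (3.1) such that
$$\mathbf H(u_{2j}+u_{2j+1})=v_{2j}+v_{2j+1}\quad\text{on }\mathcal E_{2j}\oplus\mathcal E_{2j+1},$$
$$\mathbf S(u_{2j+1}+u_{2j+2})=-(v_{2j+1}+v_{2j+2})\quad\text{on }\mathcal E_{2j+1}\oplus\mathcal E_{2j+2}.$$
Complete $\mathbf H$ on $\mathcal E_{2m}$ and $\mathbf S$ on $\mathcal E_0$ by arbitrary blocks of the form (3.1). Then $\mathbf A=\mathbf H+\mathbf S$ is a lift.

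For $\tilde x=u_1+\dots+u_{2m}$, all interior terms cancel:
$$\mathbf A\tilde x=(v_0-\mathbf Hu_0)+(\mathbf Hu_{2m}-v_{2m}).$$
Put $b=v_0-\mathbf Hu_0\in\mathcal E_0\oplus\mathcal E_1$. The second bracket has norm $O(r^m)$, and $\|\mathbf A^{-1}\|\le\max_{H\in\mathcal H}\|H^{-1}\|$. Hence $\mathbf A^{-1}b=\tilde x+O(r^m)$, with constants independent of $m$.

The block structure gives $\mathcal V_k\subseteq\mathcal E_0\oplus\dots\oplus\mathcal E_{2k}$. Moreover,
$$\|u_{2j+1}+u_{2j+2}\|^2=r^{2j+1}\operatorname{tr}F_{11},$$
and $\operatorname{tr}F_{11}>0$ because $F$ is a nonzero element of $\mathcal K_S$. Thus $\|\tilde x\|$ is bounded away from zero, so $b\ne0$ for large $m$. Finally,
$$\frac{\operatorname{dist}(\tilde x,\mathcal V_k)^2}{\|\tilde x\|^2}\ge\frac{r^{2k}-r^{2m}}{1-r^{2m}} .$$
Letting $m\to\infty$ proves $e_k\ge r^k$. □

The matrices in this proof grow with $k$. For stationary iterations the same obstruction appears in the spectrum, at a fixed size. Write $\mathbf M$ for the iteration matrix of a lift.

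**Theorem 3.2.** *For every $N\ge4n^2$,*
$$\inf_{(P_1,P_2)\ \mathrm{admissible}}\ \ \max_{\mathbf A\ \mathrm{of\ multiplicity}\ N}\rho(\mathbf M)=\delta_* .$$

*Proof.* The lifts of multiplicity $N$ form a compact set, so the maximum exists. By (2.3), the infimum is at most $\delta_*$.

Suppose that for some admissible pair the maximum is smaller than a number $r<\delta_*$. Consider
$$L(\lambda)=\begin{pmatrix}P_1+\mathbf H&-(P_1-\mathbf S)\\ -(P_2-\mathbf H)&\lambda(P_2+\mathbf S)\end{pmatrix}.$$
The Schur complement of its leading block is $(P_2+\mathbf S)(\lambda I-\mathbf M)$. Let $\sigma(\lambda)$ be the minimum of the smallest singular value of $L(\lambda)$ over the lifts of multiplicity $N$. This function is continuous, and it is positive for $|\lambda|\ge r$.

Now take a lift of any multiplicity and any vectors $y,x$. By Lemma 3.1(a), the tuple $(y,\mathbf Hy,x,-\mathbf Sx)$ has the same Gram matrix as some tuple in $\mathbb C^{Nn}$. Apply Lemma 3.1(c) to the first two and to the last two entries of that tuple. It then has the form $(y',\mathbf H'y',x',-\mathbf S'x')$ for a lift of multiplicity $N$. The Gram matrix determines both $\|(y,x)\|$ and $\|L(\lambda)(y,x)\|$. Hence
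$$\|L(\lambda)(y,x)\|\ge\sigma(\lambda)\|(y,x)\|$$
on every lift.

It follows that every lift satisfies $\rho(\mathbf M)<r$, and that
$$\|(\lambda I-\mathbf M)^{-1}\|\le\|P_2+\mathbf S\|/\sigma(\lambda)\qquad(|\lambda|=r).$$
Cauchy's integral formula gives $\|\mathbf M^k\|\le Cr^k$, with $C$ independent of the lift and of $k$. Thus $e_k\le Cr^k$ for all $k$, contradicting Theorem 3.1. □

Both lower bounds apply in particular to the positive definite preconditioners of [21], whenever these lie in $\mathcal P$. At the optimum, the gap between the norm bound and the worst-case spectral radius disappears.

## 4. Explicit Optimal Preconditioners

### 4.1. Two-sided matrix bounds

Let $H_-,H_+,B\in\mathcal P$ satisfy $0<H_-<H_+$ and $B>0$. They need not commute. Consider
$$\mathcal H=\{H:\ H_-\le H\le H_+\},\qquad\mathcal S=\{S:\ -B\le iS\le B\}. \tag{4.1}$$
Congruence by $B^{-1/2}$ leaves $\delta_*$ unchanged, so we assume $B=I$. A pair for the original problem is recovered as $B^{1/2}P_iB^{1/2}$.

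We use a standard form of the complex S-lemma, with a proof for completeness.

**Lemma 4.1.** *Let $f,g,h$ be Hermitian forms on $\mathbb C^d$, $d\ge2$, such that no nontrivial real combination of $g$ and $h$ is semidefinite. If $f(z)\ge0$ whenever $g(z)\ge0$ and $h(z)=0$, then $f\ge ag+bh$ for some $a\ge0$ and $b\in\mathbb R$.*

*Proof.* The joint numerical range of three Hermitian matrices of order at least three is convex [2]. After adjoining a coordinate on which the forms do not depend, this shows that $\{(f(z),g(z),h(z)):z\in\mathbb C^d\}$ is a convex cone. It is disjoint from the convex set $\{(p,q,0):p<0,\ q\ge0\}$. Separation gives a nonzero triple $(a_0,a,b)$ with $a_0,a\ge0$ and $a_0f\ge ag+bh$. The hypothesis excludes $a_0=0$. □

For $0\le c<\lambda_{\min}(H_-)$, define
$$\phi_c(t)=\frac{t-c}{1+ct},\qquad\kappa(c)=\lambda_{\max}\big(\phi_c(H_-)^{-1}\phi_c(H_+)\big).$$
The function $\kappa(c)$ is continuous, exceeds one, and tends to infinity at the right endpoint. It therefore attains its minimum. The map $\phi_c$ moves positivity from one part of the splitting to the other; a related scalar device is used in [7].

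**Theorem 4.1.** *Consider (4.1) with $B=I$. Let $c$ minimize $\kappa(c)$, and put $\kappa=\kappa(c)$ and $Z=\kappa^{-1/2}\phi_c(H_+)$. Then*
$$\delta_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*This value is attained by the Hermitian pair*
$$P_1=(Z-cI)(I+cZ)^{-1},\qquad P_2=(Z+cI)(I-cZ)^{-1}, \tag{4.2}$$
*for which $P_2$ and all matrices $P_1+H$, $H\in\mathcal H$, are positive definite.*

*Proof.* For $z=(x,y)$, introduce the coordinates $\xi=x+cy$ and $\eta=y-cx$. Then
$$\operatorname{Re}\xi^*\eta=c(\|y\|^2-\|x\|^2)+(1-c^2)\operatorname{Re}x^*y. \tag{4.3}$$
The relation $y=Hx$ becomes $\eta=\phi_c(H)\xi$. Both $\phi_c$ and its inverse are matrix monotone on the relevant intervals. Hence $\phi_c$ maps $\mathcal H$ onto the matrix interval with endpoints $\Phi_\pm=\phi_c(H_\pm)$.

*Upper bound.* We have $Z>0$ and $cZ<I$. Thus $P_2>0$ and $P_1>-cI$, so $P_1+H>0$ and the pair is admissible. Take
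$$R_1=Z^{-1/2}(I+cZ),\qquad R_2=Z^{-1/2}(I-cZ).$$
Then
$$R_1(P_1x+y)=Z^{-1/2}(Z\xi+\eta),\qquad R_2(P_2x-y)=Z^{-1/2}(Z\xi-\eta).$$
The squared norms of these vectors differ by $4\operatorname{Re}\xi^*\eta$. For $y=-Sx$ this is nonpositive by (4.3), so $\delta_2\le1$.

For $y=Hx$, the two vectors are $(I\pm\widehat H)Z^{1/2}\xi$, where $\widehat H=Z^{-1/2}\phi_c(H)Z^{-1/2}$. The spectrum of $\widehat H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence $\delta_1\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

*Lower bound.* Let $\delta_*<r<1$ and take $(J,K)$ in the cone (2.8). In this part of the proof, $c$ denotes a parameter that will be determined by $K$.

Suppose that $\|y\|\le\|x\|$ and $\operatorname{Re}x^*y=0$. Then some real multiple of a Hermitian unitary matrix, of norm at most one, maps $x$ to $iy$. Thus $y=-Sx$ for some $S\in\mathcal S$, and $z^*Kz\le0$. Lemma 4.1 gives $a\ge0$ and a real $b$ such that, for all $z$,
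$$z^*Kz\le a(\|y\|^2-\|x\|^2)+b\operatorname{Re}x^*y .$$
The right-hand side is positive definite on the graph of $H_-$, because $K$ is. In particular, $b>0$ if $a=0$. We can therefore write $(a,b)=\gamma(c,1-c^2)$ with $\gamma>0$ and $c\ge0$. By (4.3),
$$z^*Kz\le\gamma\operatorname{Re}\xi^*\eta. \tag{4.4}$$
Positivity on the graph of $H_-$ now forces $c<\lambda_{\min}(H_-)$.

For this $c$, put $D=\Phi_+-\Phi_->0$ and
$$p_-=D^{-1/2}(\Phi_+\xi-\eta),\qquad p_+=D^{-1/2}(\eta-\Phi_-\xi),\qquad q=p_-^*p_+ .$$
Suppose that $q$ is real and nonnegative. Let $T=p_+p_+^*/(\|p_+\|^2+q)$, or $T=0$ if $p_+=0$. Then $0\le T\le I$ and $TD^{1/2}\xi=p_+$. Hence $\eta=(\Phi_-+D^{1/2}TD^{1/2})\xi$, so $z$ lies on the graph of some $H\in\mathcal H$, and $z^*Jz\ge0$.

Since $(p_-,p_+)$ are independent coordinates, Lemma 4.1 applies to $\operatorname{Re}q$ and $\operatorname{Im}q$. It gives, for all $z$,
$$z^*Jz\ge a'\operatorname{Re}q+b'\operatorname{Im}q. \tag{4.5}$$

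Write $\tau=\sqrt{\kappa(c)}$. Choose $\xi$ with $\Phi_+\xi=\tau^2\Phi_-\xi$ and $\xi^*\Phi_-\xi=1$, and let $\eta=t\Phi_-\xi$ with $t$ real. Then $\xi^*\eta=t$ and $q=(\tau^2-t)(t-1)/(\tau^2-1)$. Combining (2.8), (4.4) and (4.5) gives
$$\gamma t\ge r^{\pm1}a''(\tau^2-t)(t-1),\qquad a''=\frac{a'}{\tau^2-1}.$$
Take $t=\tau$ with $r^{-1}$, and $t=-\tau$ with $r$. We obtain
$$r^{-1}a''(\tau-1)^2\le\gamma\le r\,a''(\tau+1)^2 .$$
Thus $a''>0$ and $r\ge(\tau-1)/(\tau+1)\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Letting $r$ decrease to $\delta_*$ completes the proof. □

For $c=0$, the pair (4.2) gives a preconditioned HSS iteration with $P_1=P_2$. For $c>0$, the two matrices are in general not proportional. The optimal value is the same for every algebra that contains the three bounds, including $\mathbb C^{n\times n}$.

### 4.2. The gain from non-proportional preconditioners

In [21] the best ratio of the two parameters is below one for weak convection and above one for strong convection. The next example contains both regimes.

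**Example 4.1.** Let $\mathcal P$ be the diagonal matrices of order two, let $\kappa>1$, and set
$$\mathcal H=\{\operatorname{diag}(h_1,h_2):\ 1\le h_1\le\kappa,\ \kappa^{-1}\le h_2\le1\},$$
$$\mathcal S=\{i\operatorname{diag}(s_1,s_2):\ s_1,s_2\in\mathbb R,\ |s_1|\le1,\ 1\le|s_2|\le\kappa\}.$$
With $\omega=\sqrt2-1$, choose
$$P_1=\operatorname{diag}(\omega,\omega^{-1}),\quad P_2=P_1^{-1},\quad R_1=I,\quad R_2=\operatorname{diag}(1,\omega^{-2}).$$
Substitution in (2.2) gives $\delta_1\le1$ and $\delta_2\le\omega$. The contraction factor is thus at most $\sqrt2-1$ for every $\kappa$.

Now let $P_2=\operatorname{diag}(\beta_1,\beta_2)>0$ and $P_1=\theta P_2$ with $\theta\ge0$. The eigenvalues of $M$ have moduli
$$\mu_j=\frac{|\beta_j-h_j|}{\theta\beta_j+h_j}\left(\frac{\theta^2\beta_j^2+s_j^2}{\beta_j^2+s_j^2}\right)^{1/2}.$$
At one endpoint of the range of $h_j$, the ratio $|\beta_j-h_j|/(\beta_j+h_j)$ is at least $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There are three cases.

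- If $\theta\ge1$, that endpoint and $s_1=0$ give $\mu_1\ge\sigma$.
- If $\theta<1$ and $\beta_2\le\sqrt\kappa$, that endpoint and $s_2=\kappa$ give $\mu_2\ge\sigma(1+\kappa^{-1})^{-1/2}$.
- If $\beta_2>\sqrt\kappa$, take $h_2=\kappa^{-1}$ and $s_2=1$. The Cauchy–Schwarz inequality gives $\mu_2\ge(1-\kappa^{-3/2})/(1+\kappa^{-1})$.

Every such proportional pair therefore has worst-case spectral radius at least $1-O(\kappa^{-1/2})$.

## 5. The Spectral Radius for a Single Matrix

For one particular matrix, the smallest spectral radius may lie below $\delta_*$. We show that it cannot be computed, or approximated within any factor, in polynomial time unless P = NP. The input is a real positive definite matrix $A$ with rational entries, not necessarily symmetric, and a partition of its indices into groups. The algebra $\mathcal P$ consists of the diagonal matrices that are constant on each group.

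**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ for which it is NP-hard to distinguish the following cases:*

*(a) $\rho(M)=0$ for some positive definite $P_1,P_2\in\mathcal P$;*

*(b) $\rho(M)\ge\varepsilon_0$ for every admissible pair in $\mathcal P$.*

*Proof.* We reduce from one-in-three satisfiability without negated literals, which is NP-complete [10, Problem LO4]. Each clause contains three variables, exactly one of which must be true.

Introduce two groups $v,v'$ for each variable $v$. Denote the values of $P_1,P_2$ on group $j$ by $\alpha_j,\beta_j$, and write
$$d_j=(1+\alpha_j)^{-1},\qquad D=(I+P_1)^{-1},\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The matrix $A$ is a direct sum of blocks of bounded order. Each group has a *normalizing block* with $H=I_2$ and $S=E$, both of whose indices belong to that group. Admissibility then forces $\alpha_j\ne-1$.

Every other block has $H=I+g^{-1}YY^T$, with $g>0$ and a real matrix $Y$. For such a block put
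$$F=gI+Y^TDY,\qquad C=gI+Y^T(I+S)^{-1}Y .$$
The identity $I-M=(P_2+S)^{-1}(P_1+P_2)(P_1+H)^{-1}A$ and the matrix determinant lemma give
$$\det(I-M)=\det\big((P_1+P_2)D\big)\,\frac{\det(I+S)}{\det(P_2+S)}\,\frac{\det C}{\det F}. \tag{5.1}$$
We also have
$$g^{-1}Y^T(P_1+H)^{-1}=F^{-1}Y^TD,\qquad D(P_1-S)(I+S)^{-1}=(I+S)^{-1}-D.$$
So for $P_2=I$, the nonzero eigenvalues of $M$ are those of $I-F^{-1}C$.

Each variable has a *product block* of order four. Its indices belong to $v,v',v,v'$, and
$$Y=\begin{pmatrix}I_2\\ I_2\end{pmatrix},\qquad S=\operatorname{diag}(0_2,2E),\qquad g=\tfrac{26}{45}.$$
Here
$$\tfrac12F=\operatorname{diag}\big(\tfrac{13}{45}+d_v,\ \tfrac{13}{45}+d_{v'}\big),\qquad\tfrac12C=\tfrac89I-\tfrac15E .$$
The equation $\det F=\det C$ reads
$$\big(\tfrac{13}{45}+d_v\big)\big(\tfrac{13}{45}+d_{v'}\big)=\big(\tfrac{41}{45}\big)^2. \tag{5.2}$$

A *sum block* on $p$ groups has $q$ indices in each group, $g=1$, and $Y$ equal to the vector of ones. On the indices of each group, $S$ is the direct sum of $l$ copies of $E$ and a zero matrix. Then $F=1+q\sum_j d_j$ and $C=1+p(q-l)$. We use $(q,l)=(200,71)$ for each pair $v,v'$, and $(q,l)=(300,127)$ for each clause $\{u,v,w\}$. The equations $F=C$ become
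$$d_v+d_{v'}=1.29,\qquad d_u+d_v+d_w=1.73. \tag{5.3}$$

Equation (5.2) and the first equation in (5.3) hold exactly when $\{d_v,d_{v'}\}=\{0.85,\,0.44\}$. The clause equation then says that exactly one of its terms is $0.85$.

Suppose that a satisfying assignment exists. Take $P_2=I$. Set $(d_v,d_{v'})=(0.85,0.44)$ for true variables, and reverse the two values for false ones. All $\alpha_j$ are then positive. On normalizing blocks $M=0$, and on sum blocks $F=C$. On product blocks $F^{-1}C$ has determinant one and trace $\frac89(\frac{36}{41}+\frac{225}{164})=2$. Hence $\rho(M)=0$.

Conversely, suppose that an admissible pair has $\rho(M)\le\varepsilon$, with $\varepsilon$ small. All constants below are absolute. On a normalizing block the eigenvalues are
$$\lambda_\pm=\zeta\,\frac{\alpha\mp i}{\beta\pm i},\qquad\zeta=\frac{\beta-1}{\alpha+1}.$$
They satisfy
$$2(\beta-1)=(1+i)(\beta+i)\lambda_++(1-i)(\beta-i)\lambda_-,$$
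$$2i\zeta=(\beta-i)\lambda_--(\beta+i)\lambda_+ .$$
Thus $\beta=1+O(\varepsilon)$ and $(\alpha+\beta)d=1+\zeta=1+O(\varepsilon)$ in every group.

On each remaining block $\det(I-M)=1+O(\varepsilon)$, so (5.1) gives $\det F=\det C+O(\varepsilon)$. Equations (5.2) and (5.3) therefore hold up to $O(\varepsilon)$. Since the two roots $0.85$ and $0.44$ are distinct, every $d_v$ is within $O(\varepsilon)$ of one of them. If $\varepsilon$ is below an absolute constant $\varepsilon_0$, rounding gives a satisfying assignment. □

## 6. Conclusion

For preconditioners in a unital matrix algebra closed under conjugate transposition, the best weighted-norm bound for GPHSS is determined by linear matrix inequalities. Over the lifts of the problem, the same number is the minimax spectral radius and the best rate of any alternating method. In this sense the two preconditioners of Yin and Dou provide all the freedom that is needed, while a proportional positive definite pair can be arbitrarily slower.

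The results count alternations and do not measure the cost of the inner solves or of the semidefinite program. The infimum $\delta_*$ is not claimed to be attained in general, and a particular matrix may converge faster than its worst lift. The design problem remains open when positive definiteness of both preconditioners is imposed, and for structures that are not algebras, such as a fixed bandwidth.
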